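\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{\bf A Square-Root Separation Law for Deconflicting\\ Any Number of Planar Fixed-Wing Aircraft}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, how far apart fixed-wing aircraft must start so that any number of them, with arbitrary headings, can be flown safely to loiter circles at their goals. The aircraft are identical planar unicycles with turning radius $r$ and a fixed ratio of maximum to minimum speed. The safety distance $d$ is at most the smallest turning radius, and the goals are at least $100d$ apart. The answer is $\sqrt{rd}$, the order already required by two aircraft, whereas guarantees based on reserved turning circles require order $r$. If the speed can vary in any nontrivial interval, with no bound on acceleration, a hybrid protocol attains the order $\sqrt{rd}$ without sensing of or communication with other aircraft. Each aircraft needs only its own state and goal, a common clock and frame, and a common bound on trip lengths. At constant speed the same order is attained by joint planning, but every protocol without sensing or communication needs a separation of order at least $r^{2/3}d^{1/3}$, even for two aircraft. The constants in the upper bounds are large and are not optimized.
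\end{abstract}

\section{Introduction}

Conflict resolution for vehicles that can neither stop nor turn sharply is a basic problem in multi-agent control. Encounters of two aircraft have been analyzed with hybrid and game-theoretic methods \cite{tomlin}. For larger fleets, the standard way to prove safety is to give each agent room for a full turn. The roundabout policy of \cite{pallottino} assigns to each agent a reserved disc that contains its turning circle. The deconfliction maneuver of \cite{lalish} starts from a spacing of several turning radii. The barrier function of \cite{squires} uses a sensing range greater than twice the sum of the two turning radii. Recent work includes synchronized Dubins path planning for fleets \cite{feurgard} and cooperative vector fields under curvature constraints \cite{xiao}. For robots that can stop, a constant multiple of the robot size is enough initial spacing \cite{demaine}.

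Garg and Panagou \cite{garg} pose the problem for $N$ unicycles with bounded speed and turning rate. The agents start more than a distance $R_c$ apart, communicate within the same distance, and must end on loiter circles. The authors stress that $R_c$ should not depend on $N$, and they propose a hybrid protocol in which some conflicts are resolved by a change of speed alone. Their value of $R_c$ does not involve the turning radius, and a head-on encounter shows that no such value can suffice in general (Theorem~\ref{thm:lower}(i)). Their formulation raises three questions. What is the least initial separation that works for every $N$? How much communication is needed at that separation? What is gained by the ability to change speed?

Let $r$ denote the turning radius and $d$ the safety distance. Two aircraft need a separation of order $\sqrt{rd}$. At that spacing a single turning circle can enclose on the order of $r/d$ aircraft, and their headings may all point at one spot. It is therefore not clear that a large fleet can be kept safe at all. For the planar model of \cite{garg}, with a fixed speed ratio, $d$ at most the smallest turning radius, and goals $100d$ apart, the main contributions are as follows.
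\begin{itemize}
\item[(i)] A separation of order $\sqrt{rd}$ is sufficient for every $N$ and all headings, even at constant speed. This order is optimal.
\item[(ii)] If the speed range is nontrivial, the same order is attained with no sensing and no communication. The agents share a clock, a coordinate frame and a bound on trip lengths. As in \cite{garg}, the acceleration is not bounded.
\item[(iii)] With neither speed control nor information about the other agents, a separation of order at least $r^{2/3}d^{1/3}$ is necessary.
\end{itemize}
Thus either speed control or shared information gives the optimal order, and one of the two is needed. Compared with reserved turning circles, the density at which arbitrary headings can be resolved rises from order $1/r^2$ to order $1/(rd)$. We are not aware of an earlier valid guarantee, for arbitrary $N$ and headings, at a separation $o(r)$.

Several ingredients come from earlier work. Interleaving two flows in strips parallel to their relative velocity appears in the analysis of intersecting aircraft flows by Mao, Feron and Bilimoria \cite{mao}. Preset virtual slots are the basis of rhythmic traffic control \cite{chen,lin}. Those works treat prescribed flows or lanes, while here the positions and headings range over a continuum. Our use of the local lemma is in the spirit of packet scheduling \cite{lmr}, and the passage through a grid on the way to the goals is standard, see \cite{demaine}. The proof of (iii) combines velocity averaging \cite{glps,diperna} with the high--low method of incidence geometry \cite{gsw,cpz}.

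Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:modes} constructs the modes of the protocol, Section~\ref{sec:analysis} proves their safety, and Section~\ref{sec:goal} treats convergence. Section~\ref{sec:const} deals with constant speed and Section~\ref{sec:lower} with the lower bounds. Section~\ref{sec:concl} concludes.

\section{Modeling and Problem Statement}\label{sec:model}

\subsection{System Description}
Agent $i\in\{1,\dots,N\}$ has position $\bm p_i\in\R^2$, heading $\theta_i$ and goal $\bm p_{gi}$. With $\bm e(\theta)=(\cos\theta,\sin\theta)$, its motion is
\begin{equation}\label{eq:dyn}
\dot{\bm p}_i=v_i\,\bm e(\theta_i),\qquad \dot\theta_i=\omega_i,\qquad
0<v_{min}\le v_i\le v_{max},\qquad |\omega_i|\le\omega_{max}.
\end{equation}
The input $v_i$ is continuous and piecewise continuously differentiable, and $\omega_i$ is piecewise continuous. Put
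\[
v_0=\frac{v_{min}+v_{max}}2,\qquad
\eta=\frac{v_{max}-v_{min}}{v_{max}+v_{min}},\qquad
r_c=\frac{v_0}{\omega_{max}},\qquad
r_{min}=\frac{v_{min}}{\omega_{max}}=(1-\eta)r_c .
\]
The safety distance $d_m$ satisfies $0<d_m\le r_{min}$ throughout. We also fix a bound $D\ge100r_c$ on trip lengths.

\begin{assumption}\label{as:init}
$\|\bm p_i(0)-\bm p_j(0)\|\ge R$ for $i\ne j$. The initial headings are arbitrary.
\end{assumption}

\begin{assumption}\label{as:goal}
$\|\bm p_{gi}-\bm p_{gj}\|\ge100d_m$ for $i\neq j$, and $\|\bm p_{gi}-\bm p_i(0)\|\le D$ for all $i$.
\end{assumption}

\subsection{Problem Statement}
A choice of inputs is \emph{safe} if $\|\bm p_i(t)-\bm p_j(t)\|\ge d_m$ for all $i\ne j$ and all $t\ge0$. It \emph{solves} an instance if it is safe and, from some time on, each agent circles its goal at radius $r_c$. We seek the least $R$ for which every instance can be solved, whatever the value of $N$.

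A protocol is \emph{oblivious} if the input of each agent is a function only of time, of its own label, initial state and goal, and of the parameters $v_{min},v_{max},\omega_{max},d_m,D$. The agents use a common clock and frame, but they learn nothing about one another, not even $N$.

\subsection{Parameter Bounds}

\begin{theorem}[Speed control, no information]\label{thm:blind}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $R\ge C_\eta\sqrt{r_cd_m}$, then one oblivious protocol solves all instances satisfying Assumptions~\ref{as:init} and~\ref{as:goal}, for all $N$. The agents have a common heading by time $C_\eta/\omega_{max}$, and their arrival time is bounded independently of $N$.
\end{theorem}

\begin{theorem}[Information, no speed control]\label{thm:const}
There is an absolute constant $C$ with the following property. If $R\ge C\sqrt{r_cd_m}$, then every instance satisfying Assumptions~\ref{as:init} and~\ref{as:goal} has a solution with $v_i\equiv v_0$. The inputs may depend on the initial states of all agents.
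\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N=2$, and consider instances satisfying Assumptions~\ref{as:init} and~\ref{as:goal}.
\begin{itemize}
\item[(i)] If $R<\sqrt{r_{min}d_m}$, some instance admits no safe inputs.
\item[(ii)] There is an absolute constant $c>0$ such that, if $v_{min}=v_{max}$ and $R\le c\,r_c^{2/3}d_m^{1/3}$, every oblivious protocol is unsafe on some instance.
\end{itemize}
\end{theorem}

For fixed $\eta$, the least separation therefore has the orders shown in Table~\ref{tab:res}.

\begin{table}[h]
\centering
\caption{Least initial separation that works for every $N$.}\label{tab:res}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
 & Joint planning & Oblivious protocol\\\hline
$v_{min}<v_{max}$ & $\Theta(\sqrt{r_cd_m})$ & $\Theta(\sqrt{r_cd_m})$\\\hline
$v_{min}=v_{max}$ & $\Theta(\sqrt{r_cd_m})$ & $\Omega(r_c^{2/3}d_m^{1/3})$\\\hline
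\end{tabular}
\end{table}

\subsection{Notations}\label{sec:notation}
We write $[\bm u,\bm w]=u_1w_2-u_2w_1$. We fix a smooth nondecreasing function $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[1,\infty)$. The letters $C$ and $c$ denote positive constants that may change from line to line. Auxiliary symbols are defined anew in each of Sections~\ref{sec:goal}, \ref{sec:const} and~\ref{sec:lower}.

A fleet is \emph{aligned} at a given time if all agents then have heading $0$ and speed $v_0$, and all mutual distances have been at least $100d_m$ up to that time.

In Sections~\ref{sec:modes}, \ref{sec:analysis}, \ref{sec:const} and the Appendix, the unit of length is $100d_m$ and the unit of speed is $v_0$. The input bounds become $|v-1|\le\eta$ and $|\omega|\le1/r$, where $r=r_c/(100d_m)\ge1/100$. The task there is to align the fleet from a separation $O(\sqrt r)$. We may assume that $r$ exceeds any given constant $r_0$. Indeed, replacing $r$ by $\max(r,r_0)$ only tightens the turning constraint, and it multiplies $r$ by a bounded factor.

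\subsection{Design Overview}
The protocol of Theorem~\ref{thm:blind} has the five modes of Table~\ref{tab:modes}. They are run in order and switched by the clock, so there is no Zeno behavior.

\begin{table}[h]
\centering
\caption{Modes of the oblivious protocol.}\label{tab:modes}
\smallskip
\begin{tabular}{|l|l|l|}\hline
\textbf{Mode} & \textbf{Action} & \textbf{Source of safety}\\\hline
$q_1$ Join-Front & Fly straight onto a moving line & Initial separation\\\hline
$q_2$ Ride-Front & Slide along the line to a slot & Timing and sidestep rules\\\hline
$q_3$ Follow-Slot & Turn to heading $0$ & Slots are separated\\\hline
$q_4$ Transfer & Move to the goal in laps & Grid timetable\\\hline
$q_5$ Loiter & Circle the goal & Agents turn in unison\\\hline
\end{tabular}
\end{table}

The main difficulty is that an agent needs time of order $r^{3/4}$ to move sideways by one initial spacing $r^{1/2}$. Conflicts therefore begin long before it can reach a prearranged position. Along its track, however, it can gain or lose one spacing in time $O(r^{1/2})$. We sort the headings into $O(r^{1/4})$ classes and use this freedom to put each class on its own moving lines, called fronts. An agent then knows when it might meet a member of another class, although it does not know where on the front that member is. It resolves each possible meeting by a delay of order $r^{1/4}$ or by a bounded sidestep. The gaps between fronts are also of order $r^{1/4}$, which leaves just enough room for these delays.

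\section{Modes of the Hybrid System}\label{sec:modes}
By using only part of the speed range, we may assume $0<\eta\le1/2$. Set
\begin{equation}\label{eq:scales}
\eps=r^{-1/4},\qquad L=B\sqrt r,\qquad T=L/\eps,\qquad\text{so that}\qquad L\eps^2=B,\qquad \frac L{T^2}=\frac1{Br}.
\end{equation}
In Sections~\ref{sec:modes}, \ref{sec:analysis} and the Appendix, constants and $O(\cdot)$ terms depend only on $\eta$, and not on $B$. We take $B$ large in terms of $\eta$, and then $r$ large in terms of $\eta$ and $B$. The clock is shifted so that the flight begins at time $-T_0$, with $T_0=O(L)$ fixed below. Lemmas~\ref{lem:lines}--\ref{lem:window} are proved in the Appendix.

\subsection{Classes, Slots and Fronts}

\begin{lemma}\label{lem:lines}
There are $\gamma\in(0,1)$, horizontal or vertical lines $\Lambda_1,\dots,\Lambda_M$, and compact sets $\Gamma_a\subset\Lambda_a$, all depending only on $\eta$, such that:
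\begin{itemize}
\item[(a)] every $\bm u\in\Gamma_a$ satisfies $\big|\|\bm u\|-1\big|<\eta/4$;
\item[(b)] every ray from the origin meets some $\Gamma_a$;
\item[(c)] $\Lambda_a$ is at distance at least $\gamma$ from the origin and from every $\Gamma_{a'}$ with $a'\ne a$.
\end{itemize}
\end{lemma}

We call $a$ a \emph{family}. Let $\bm n_a$ and $\bm m_a$ be the coordinate unit vectors normal and tangent to $\Lambda_a$. Choose a maximal $\eps$-separated subset of each $\Gamma_a$, and list all chosen points as $\bm u_1,\dots,\bm u_K$. Their indices are the \emph{classes}, and $K=O(1/\eps)$. Number the unordered pairs of distinct families from $1$ to $J$, and put
\[
P=5^J/\eps,\qquad \tau=14P/\gamma .
\]
Since $L/K\ge cB/\eps$, the ratio $L/K$ exceeds any fixed multiple of $P$ and $\tau$ once $B$ is large.

\begin{lemma}\label{lem:slots}
There are a time $T_a=O(r)$ and trajectories $\bm Z_1,\dots,\bm Z_K$ of \eqref{eq:dyn} such that:
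\begin{itemize}
\item[(a)] $\bm Z_k(t)=\bm z_k+t\bm u_k$ for $t\le T+L$, and $\dot{\bm Z}_k(T_a)=(1,0)$;
\item[(b)] for $k\neq l$, $\dist(\bm Z_k-\bm Z_l,L\Z^2)$ is at least $7P$ on $[T,T+L]$ and at least $1$ on $[T+L,T_a]$;
\item[(c)] for $k\ne l$ in the same family $a$, $\dist(\bm n_a\cdot(\bm z_k-\bm z_l),L\Z)\ge L/(8K)$.
\end{itemize}
\end{lemma}

These trajectories do not depend on the instance. The \emph{slots} of class $k$ are the moving points $\bm Z_k(t)+\bm\ell$, $\bm\ell\in L\Z^2$. If $k$ belongs to family $a$, its \emph{fronts} are the moving lines
\[
\{\bm w:\ \bm n_a\cdot(\bm w-\bm z_k-t\bm u_k)\in L\Z\}.
\]
All fronts of one family are parallel and have the same normal velocity. By Lemma~\ref{lem:slots}(c), they are at least $L/(8K)$ apart.

\subsection{Join-Front ($q_1$)}
Consider an agent with initial position $\bm p^0$. It chooses a family $a$ and a velocity $\bm V\in\Gamma_a$ in the direction of its initial heading. It then chooses a class $k$ of that family with $\|\bm V-\bm u_k\|\le\eps$. Since $|\bm n_a\cdot\bm V|\ge\gamma$, there is $s_0\in[0,L/\gamma]$ for which $\bm p^0+(T_0+s_0)\bm V$ lies on a front of class $k$ at time $0$. We can thus write
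\[
\bm p^0+(T_0+s_0)\bm V=\bm z_k+\bm\ell+y_0\bm m_a,\qquad \bm V=\bm u_k+y_1\bm m_a,
\]
with $\bm\ell\in L\Z^2$, $|y_0|\le L$ and $|y_1|\le\eps$. The \emph{reference path} of the agent is
\begin{equation}\label{eq:ref}
\bm x(t)=\bm z_k+\bm\ell+t\bm u_k+y(t)\bm m_a,\qquad y(t)=(y_0+y_1t)\big(1-\Phi(t/T)\big),\qquad t\in\R .
\end{equation}
It always lies on a front of class $k$. It runs along the initial line of flight for $t\le0$, and it coincides with a slot on $[T,T+L]$. By \eqref{eq:scales}, for a constant $C_1$,
\begin{equation}\label{eq:y}
|y(t)|\le2L\ \ (t\ge0),\qquad |\dot y|\le C_1\eps,\qquad |\ddot y|=O\big(1/(Br)\big).
\end{equation}

In modes $q_1$ and $q_2$ the agent flies the trajectory
\begin{equation}\label{eq:traj}
\bm p(t)=\bm x\big(t+s(t)\big)+b\big(t+s(t)\big)\bm m_a ,
\end{equation}
where $s$ is a \emph{time shift} and $b$ is a \emph{sidestep}. Mode $q_1$ is active on $[-T_0,-L]$. We set $b=0$ on $(-\infty,-L]$, and let $s$ rise from $-s_0$ to $0$ along a rescaled copy of $\Phi$. Then $\bm p(-T_0)=\bm p^0$. We fix $T_0=O(L)$, the same for all agents, so large that $|\dot s|\le\eta/4$.

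\subsection{Ride-Front ($q_2$)}
This mode is active on $[-L,T+L]$. The functions $b$ and $s$ must meet many periodic conditions, some of them nearly at the same time. The next lemma provides such functions.

A \emph{request} consists of a time $t_*$, an integer type, a period $P_*>0$ and a value $f_*$. A function $f$ \emph{grants it with margin} $\tau'$ if
\[
\dist(f(t)-f_*,P_*\Z)\le P_*/8\qquad\text{whenever } |t-t_*|\le\tau'.
\]

\begin{lemma}\label{lem:window}
Consider finitely many requests with types in $\{1,\dots,J'\}$ and periods at most $P'$. Suppose that requests of equal type are at least $S\ge4J'\tau'$ apart in time. Suppose also that each period is at least five times every period of lower type. Then some smooth $f$ grants all requests with margin $\tau'$ and satisfies
\[
|f|\le P',\qquad |\dot f|\le CP'J'/S,\qquad |\ddot f|\le CP'(J'/S)^2,
\]
with $C$ absolute. It vanishes more than $S$ before the first request and more than $S$ after the last.
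\end{lemma}

\paragraph{Encounters.}
Let $l$ be a class of a family $a'\neq a$. An \emph{encounter} of the agent with $l$ is a time $t_*\in[-\tau,T+\tau]$ at which $\bm x(t_*)$ lies on a front of class $l$. The agent can compute these times in advance. By Lemma~\ref{lem:lines} and \eqref{eq:y},
\begin{equation}\label{eq:cross}
\gamma/2\le|\bm n_{a'}\cdot(\dot{\bm x}(t)-\bm u_l)|\le3\qquad\text{for all }t.
\end{equation}
Hence encounters with one class are at least $L/3$ apart, and encounters with one family are at least $L/(24K)$ apart.

\paragraph{Phases.}
For classes $k,l$ of different families, define
\[
\bm\Delta=\bm u_{\min(k,l)}-\bm u_{\max(k,l)},\qquad
\lambda=[\bm u_k,\bm\Delta]=[\bm u_l,\bm\Delta],\qquad
G(\bm w,t)=[\bm w,\bm\Delta]-\lambda t .
\]
These depend only on the unordered pair $\{k,l\}$, and $|\lambda|=|[\bm u_k,\bm u_l]|$. The \emph{phase} $G$ is constant along motion with either velocity $\bm u_k$ or $\bm u_l$. The pair will receive a period $W$. Near an encounter, agents of the lower-numbered class aim at the phase $G^\circ=0$ modulo $W$, and agents of the other class aim at $G^\circ=W/2$.

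For our agent put $\mu=[\bm m_a,\bm\Delta]$. Then $|\mu|=|\bm n_a\cdot\bm\Delta|\in[\gamma,3]$. At an encounter $t_*$ with $l$, put $G_*=G(\bm x(t_*),t_*)$. From \eqref{eq:ref} and \eqref{eq:traj},
\begin{equation}\label{eq:phase}
G(\bm p(t),t)=G_*+\lambda s(t)+\mu\,b(t+s(t))+\mu\big(y(t+s(t))-y(t_*)\big).
\end{equation}
Define the constant
\[
E=3(C_1+1)\,\eps(\tau+P).
\]
It depends only on $\eta$, and $E\ge3$. Call the pair $\{k,l\}$ \emph{transversal} if $|\lambda|\ge16E\eps$, and \emph{collinear} otherwise. Transversal pairs are handled by $s$, and collinear pairs by $b$.

\paragraph{The sidestep rule.}
Each class $k$ belongs to $O(1)$ collinear pairs. To see this, write the velocities of family $a'$ as $\bm u=\alpha\bm n_{a'}+\beta\bm m_{a'}$, where $\alpha$ is fixed, $|\alpha|\ge\gamma$ and $|\beta|\le2$. If $|[\bm u_k,\bm m_{a'}]|\le\gamma/8$, then $|[\bm u_k,\bm n_{a'}]|\ge1/2$, so $|[\bm u_k,\bm u]|\ge\gamma/4>16E\eps$. Otherwise the collinear values of $\beta$ lie in an interval of length at most $256E\eps/\gamma$, and they are $\eps$-separated.

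We can therefore color the collinear pairs greedily with $O(1)$ colors $j=1,2,\dots$, so that pairs sharing a class have different colors. A collinear pair of color $j$ receives the period
\[
W=300\,E\,\eps P\,(15/\gamma)^j=O(1).
\]
At each encounter with a collinear class, the agent makes a request of type $j$, with period $W/|\mu|$ and value $(G^\circ-G_*)/\mu$. Periods of different types differ by a factor of at least five, since $|\mu|\in[\gamma,3]$. Requests of equal type concern the same class. Lemma~\ref{lem:window}, with $S=L/3$ and margin $\tau+P$, gives a function $b$ with
\begin{equation}\label{eq:b}
|b|=O(1)\le P,\qquad |\dot b|=O(1/L)\le\eps,\qquad |\ddot b|=O\big(1/(B^2r)\big).
\end{equation}

\paragraph{The timing rule.}
A transversal pair whose two families form the pair numbered $j$ receives the period
\[
W=|\lambda|\,5^j/\eps .
\]
At each encounter with a transversal class, the agent makes a request of type $j$, with period $5^j/\eps$ and value $(G^\circ-G_*-\mu b(t_*))/\lambda$. Requests of equal type concern the same family. Lemma~\ref{lem:window}, with $S=L/(24K)$ and margin $\tau$, gives the function $s$ of this mode, with
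\begin{equation}\label{eq:s}
|s|\le P,\qquad |\dot s|=O(PK/L)=O(1/B)\le\eta/4 .
\end{equation}
In both rules $W\ge16E$, and both functions vanish outside $[-L/2,\,T+L/2]$.

\subsection{Follow-Slot ($q_3$)}
On $[T+L,T_a]$ the agent flies $\bm p(t)=\bm Z_k(t)+\bm\ell$. This agrees with \eqref{eq:traj} just before the switching time. Modes $q_4$ and $q_5$ are given in Section~\ref{sec:goal}.

\section{Analysis of the Individual Modes}\label{sec:analysis}

\subsection{Input Bounds}
\begin{lemma}\label{lem:inputs}
The trajectory flown in modes $q_1$--$q_3$ satisfies \eqref{eq:dyn}, and its speed is continuous.
\end{lemma}
\begin{proof}
Let $\bm h=\bm x+b\,\bm m_a$, so that $\bm p(t)=\bm h(t+s(t))$ in $q_1$ and $q_2$. By \eqref{eq:y} and \eqref{eq:b}, $\|\dot{\bm h}\|$ is within $\eta/3$ of $1$, and $\|\ddot{\bm h}\|=O(1/(Br))$. Since $|\dot s|\le\eta/4$, the speed $(1+\dot s)\|\dot{\bm h}\|$ is within $\eta$ of $1$. The turning rate is at most $(1+\dot s)\|\ddot{\bm h}\|/\|\dot{\bm h}\|\le1/r$. The trajectory is smooth up to time $T+L$, and Lemma~\ref{lem:slots} covers the rest.
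\end{proof}

\subsection{Phase Tracking in Mode $q_2$}
\begin{lemma}\label{lem:phase}
If $t\in[0,T]$ is within $\tau$ of an encounter with class $l$, then the phase of the pair $\{k,l\}$ satisfies
\[
\dist\big(G(\bm p(t),t)-G^\circ,\ W\Z\big)\le3W/16 .
\]
\end{lemma}
\begin{proof}
Let $t_*$ be the encounter, so that $|t+s(t)-t_*|\le\tau+P$.

For a transversal pair, the timing rule puts $G_*+\lambda s(t)+\mu b(t_*)$ within $W/8$ of $G^\circ+W\Z$. By \eqref{eq:y}, \eqref{eq:phase} and \eqref{eq:b}, this quantity differs from $G(\bm p(t),t)$ by at most $3(C_1+1)\eps(\tau+P)=E\le W/16$.

For a collinear pair, the sidestep rule puts $G_*+\mu b(t+s(t))$ within $W/8$ of $G^\circ+W\Z$. The other terms of \eqref{eq:phase} contribute at most $16E\eps P+E\le17E\eps P\le W/16$.
\end{proof}

\subsection{Safety of Modes $q_1$--$q_3$}
\begin{lemma}\label{lem:align}
There is a constant $C_2$ such that, if $R\ge C_2L$, the fleet is aligned at time $T_a$.
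\end{lemma}
\begin{proof}
The final velocities are given by Lemma~\ref{lem:slots}(a). It remains to show that any two agents stay at distance at least $1$. We mark the quantities of the second agent by primes. By \eqref{eq:b} and \eqref{eq:s},
\begin{equation}\label{eq:close}
\|\bm p(t)-\bm x(t)\|\le3P\qquad\text{on }[0,T+L].
\end{equation}

\emph{Times $t\le0$.} The distance is at least $R-4T_0\ge1$.

\emph{Same class, $t\ge0$.} Each of $\bm z_k+\bm\ell$ and $\bm z_k+\bm\ell'$ is within $O(L)$ of the corresponding initial position. Hence $\|\bm\ell-\bm\ell'\|\ge R-O(L)$. Each agent stays within $2L+3P=O(L)$ of its slot, so the distance is at least $R-O(L)\ge1$.

\emph{Different classes, $t\ge T$.} On $[T,T+L]$ the reference paths are slots, so the distance is at least $7P-6P\ge1$ by Lemma~\ref{lem:slots}(b) and \eqref{eq:close}. Afterwards the agents are on their slots, and Lemma~\ref{lem:slots}(b) applies directly.

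\emph{Different classes of one family, $0\le t\le T$.} The reference paths lie on distinct parallel fronts. These are at least $L/(8K)\ge7P$ apart, and \eqref{eq:close} applies.

\emph{Different families, $0\le t\le T$.} Suppose that $\|\bm p(t)-\bm p'(t)\|<1$. Then $\|\bm x(t)-\bm x'(t)\|\le7P$, so each reference path is within $7P$ of a front of the other agent's class. By \eqref{eq:cross}, each agent has an encounter with the other's class within time $14P/\gamma=\tau$ of $t$. The two agents use the same $G$ and $W$, and their aims differ by $W/2$. Lemma~\ref{lem:phase} gives
\[
|G(\bm p(t),t)-G(\bm p'(t),t)|\ge\frac W2-\frac{3W}8\ge2E\ge6 .
\]
The left side equals $|[\bm p(t)-\bm p'(t),\bm\Delta]|$, which is less than $3$. This is a contradiction.
\end{proof}

\section{Convergence to Goal}\label{sec:goal}

\begin{lemma}\label{lem:goal}
Suppose that Assumption~\ref{as:goal} holds and that the fleet is aligned at a known time $t_a$ after the start. Then the flight can be continued at speed $v_0$ so as to solve the instance. Each agent uses only its own position and goal and the common parameters. The arrival time does not depend on $N$.
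\end{lemma}
\begin{proof}
Here the unit of length is $d_m$. The \emph{target} of agent $i$ is $\bm p_{gi}-(0,r_c)$. It lies within $D'=D+v_{max}t_a+r_c$ of $\bm p_i(t_a)$.

\emph{Transfer ($q_4$).} For $\alpha^2+\beta^2\le1$, a \emph{lap} consists of straight legs east, north, west and south, of lengths $1+\alpha/2$, $1+\beta/2$, $1-\alpha/2$ and $1-\beta/2$. Each leg is followed by a left quarter turn of radius $r_c$. All laps have the same duration, and the net displacement is $(\alpha,\beta)$.

Match a lap piece by piece with the lap $\alpha=\beta=0$ from the same point. Corresponding points are at most $|\alpha|+|\beta|$ apart, and their arc length parameters differ by at most $(|\alpha|+|\beta|)/2$. At equal times the two laps are thus within distance $3$. It follows that agents which begin a lap at least $7$ apart are safe throughout it. So it suffices to move points in synchronous steps of length at most $1$, keeping them at least $7$ apart. We do this in three parts.

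First, in $29$ steps, each agent moves straight to a nearest point $\bm a_i$ of $40\Z^2$. Mutual distances remain at least $100-40\sqrt2>7$. In particular the $\bm a_i$ are distinct. Let $\bm a_i'$ be a point of $(20,20)+40\Z^2$ nearest to the target. These points are distinct for the same reason.

Second, agent $i$ moves straight to $\bm a_i+(10,10)$, then horizontally and vertically to $\bm a_i'+(10,10)$, and then straight to $\bm a_i'$. This route has length at most $H=\lceil2D'+200\rceil$. It stays at distance at least $10$ from every point of $20\Z^2$ other than its endpoints. Divide time into $H^2$ blocks of $H$ steps, indexed by $(\Z/H\Z)^2$. Agent $i$ moves only during the block $\bm a_i/40\bmod H$. Waiting agents occupy other points of $20\Z^2$, and agents moving in the same block stay at least $38H$ apart.

Third, all agents move straight to their targets in $29$ steps. This is safe as in the first part.

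\emph{Loiter ($q_5$).} All agents turn left with radius $r_c$ forever. Each circles its own goal, and the relative positions are constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
The classes, slots, colors and periods depend only on the parameters. The functions $\bm x$, $b$ and $s$ depend in addition only on the agent's own initial state. Modes $q_1$--$q_3$ are therefore oblivious. By Lemmas~\ref{lem:inputs} and~\ref{lem:align}, they align the fleet from separation $C_2B\sqrt r$ in time $T_0+T_a=O(r)$. In the original units these quantities are at most $C_\eta\sqrt{r_cd_m}$ and $C_\eta/\omega_{max}$. Lemma~\ref{lem:goal} completes the proof.
\end{proof}

\section{Agents with Constant Speed}\label{sec:const}
We return to the units of Section~\ref{sec:notation}. All constants in this section are absolute. Each agent will pass through independent random waypoints at geometrically increasing times. The first lemma shows that the waypoints can be reached exactly on time.

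\subsection{Steering in Fixed Time}
\begin{lemma}\label{lem:steer}
Let $0<t\le r$, $|Y|\le10^{-3}t^2/r$ and $10^{-5}\le Xr^2/t^3\le10^{-3}$. There is a unit-speed trajectory of duration $t$, with $|\omega|\le1/r$, from $(0,0)$ to $(t-X,Y)$, with initial and final heading $0$. It depends continuously on $(X,Y)$.
\end{lemma}
\begin{proof}
Put $a=t/r$. During the first half, let the heading run $0\to\alpha\to0$ at constant absolute rate. This is admissible for $|\alpha|\le a/4$. The lateral displacement $\frac t2(1-\cos\alpha)/\alpha$ is odd and increasing in $\alpha$, and has modulus at least $t|\alpha|/5$. It therefore equals $Y$ for a unique $\alpha$, with $|\alpha|\le a/200$. The forward distance lost is at most $t\alpha^2/12<10^{-5}ta^2$.

During the second half, let the heading run $0\to\beta\to-\beta\to0$ in the same way, with $0\le\beta\le a/8$. The lateral displacement is zero. The forward distance lost is $\frac t2(1-\sin\beta/\beta)$, which increases from $0$ to more than $10^{-3}ta^2$. A unique $\beta$ makes the total loss equal to $X$.
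\end{proof}

\subsection{Random Waypoints}
Let $R=B\sqrt r$ with $B$ a large constant, and assume $r\ge B^2$, so that $R\le r$. Choose $m$ with $t_0=2^{-m}r\in(R/8,R/4]$, and put $t_k=2^kt_0$ for $0\le k\le m$. Let $\bm U_{ik}=(X_{ik},Y_{ik})$ be independent and uniform in the rectangles
\[
Q_k=10^{-5}\Big(\big[t_k^3/r^2,\ 2t_k^3/r^2\big]\times\big[-t_k^2/r,\ t_k^2/r\big]\Big).
\]
In the frame given by its initial position and heading, agent $i$ is to be at $(t_k-X_{ik},Y_{ik})$ with heading $0$ at time $t_k$.

Stage $0$ is the interval $[0,t_0]$, and stage $k$ is $[t_{k-1},t_k]$ for $1\le k\le m$. Lemma~\ref{lem:steer} applies in stage $0$. It also applies in stage $k$, of duration $t=t_{k-1}$: there the increment of $X$ lies in $[6,15]\cdot10^{-5}t^3/r^2$, and that of $Y$ is at most $5\cdot10^{-5}t^2/r$ in modulus. In the last stage $m+1$, which is $[r,5r]$, each agent turns at a constant rate to the common heading $0$.

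In stage $0$ all distances are at least $R/2\ge1$. For $1\le k\le m+1$, let $A_{ijk}$ be the event that agents $i$ and $j$ come closer than $1$ during stage $k$.

\begin{lemma}\label{lem:prob}
For all $i$ and $k$, $\ \sum_{j\ne i}\Pr(A_{ijk})\le Cr/R^2$.
\end{lemma}
\begin{proof}
Let $k\le m$, $t=t_k$ and $a=t/r$. We work in the initial frame of agent $i$. Let $\varphi\in[0,\pi]$ be the angle between the initial headings of $i$ and $j$, and put $\vartheta=\varphi+a\le5$. Up to time $t$, each heading stays within $a$ of its initial value. The relative velocity thus has forward component at most $\vartheta^2$ and lateral component at most $2\vartheta$ in modulus.

\emph{Counting.} If $A_{ijk}$ is possible, then $\bm p_j(0)$ lies in the rectangle about $\bm p_i(0)$ with half-sides $1+t\vartheta^2$ and $1+2t\vartheta$. Assumption~\ref{as:init} then forces $t\vartheta\ge cR$. It also shows that the number of such $j$ with $\vartheta\in(\Theta/2,\Theta]$ is at most
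\begin{equation}\label{eq:count}
C\,\frac{t\Theta}R\Big(1+\frac{t\Theta^2}R\Big).
\end{equation}

\emph{One pair.} We claim that each such $j$ satisfies
\begin{equation}\label{eq:pair}
\Pr(A_{ijk})\le\frac{Cr}{\vartheta t^2}.
\end{equation}
Fix the trajectory of $j$ and the increment $\bm U_{ik}-\bm U_{i,k-1}$. Varying $\bm U_{ik}$ then translates the trajectory of $i$ in stage $k$. So the event requires $\bm U_{ik}$ to lie in the $1$-neighborhood $\mathcal B$ of a fixed curve $(\zeta_1,\zeta_2)$. Up to signs, the velocity components of this curve are those of the relative velocity. The possible increments fill an area of at most $4|Q_k|$, and $|Q_{k-1}|=|Q_k|/32$. Hence $\Pr(A_{ijk})\le128\sup|\mathcal B\cap Q_k|/|Q_k|$, where the supremum is over the quantities we fixed.

If $\varphi\ge4a$, then $\dot\zeta_1$ has constant sign and $|\dot\zeta_1|\ge\cos(\varphi/4)-\cos(3\varphi/4)\ge c\vartheta^2$. For a fixed $X$, the inequality $|\zeta_1-X|<1$ holds on a time interval of length at most $C/\vartheta^2$. During this interval $\zeta_2$ varies by at most $C/\vartheta$. Each section $\{Y:(X,Y)\in\mathcal B\}$ therefore has length at most $C/\vartheta$, and \eqref{eq:pair} follows.

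If $\varphi<4a$, then $a\le\vartheta\le5a$. The curve has length at most $Cta$, and $ta\ge cR$, so $|\mathcal B|\le Cta$. Since $|Q_k|$ is a constant multiple of $t^2a^3$, we again obtain \eqref{eq:pair}.

\emph{Summation.} Multiply \eqref{eq:count} by \eqref{eq:pair} and sum over dyadic $\Theta\in[cR/t,8]$. There are at most $Ct/R$ such values, so
\[
\sum_j\Pr(A_{ijk})\le C\sum_\Theta\Big(\frac r{tR}+\frac{r\Theta^2}{R^2}\Big)\le\frac{Cr}{R^2}.
\]

In stage $m+1$, varying $\bm U_{im}$ translates the trajectory of $i$. The relative path has length $O(r)$, and $|Q_m|\ge cr^2$. Hence $\Pr(A_{i,j,m+1})=O(1/r)$. Only $O(r^2/R^2)$ agents start close enough for this event to be possible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
We use the following form of the Lov\'asz local lemma, obtained from \cite[Lemma~5.1.1]{alon} by taking weights twice the probabilities. Suppose that finitely many events are determined by independent variables. Suppose that for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then with positive probability none of them occurs.

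The event $A_{ijk}$ shares variables only with events that involve $i$ or $j$ and one of the stages $k-1,k,k+1$. By Lemma~\ref{lem:prob} their total probability is at most $6C/B^2\le1/4$. Some choice of waypoints therefore aligns the fleet at time $5r$, and Lemma~\ref{lem:goal} applies.
\end{proof}

\section{Lower Bounds on the Initial Separation}\label{sec:lower}
In both proofs the goals are fixed at $(0,\pm50d_m)$. Assumption~\ref{as:goal} holds because $D\ge100r_c$.

\subsection{Head-On Encounter}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Start the agents at $(0,0)$ and $(R,0)$, facing each other. Note that $R<r_{min}$, and that both paths have curvature at most $1/r_{min}$. After an advance $\xi\le R$ along the axis, an agent therefore has $|\sin\theta|\le\xi/r_{min}<1$. So it keeps advancing at a rate bounded below, and its lateral displacement is at most $r_{min}-\sqrt{r_{min}^2-\xi^2}\le\xi^2/r_{min}$. At some time the advances satisfy $\xi_1+\xi_2=R$. The distance is then at most $(\xi_1^2+\xi_2^2)/r_{min}\le R^2/r_{min}<d_m$.
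\end{proof}

\subsection{Oblivious Protocols at Constant Speed}
Take $R$ as the unit of length and $v_0$ as the unit of speed. The turning rate is then at most $\kappa=R/r_c$, which we assume to be small. All constants are absolute. Fix an oblivious protocol. We show that the space-time regions which the two agents may occupy cannot be interleaved with gaps much larger than $\kappa^2$.

For agent 1, draw $\bm X$ uniformly from the unit disc about $(-2,0)$ and, independently, $\Theta$ uniformly from $[-1/100,1/100]$. Start the agent at $(\bm X,\Theta)$ rounded to a grid of mesh $\kappa^2$. Only finitely many trajectories then occur, so no measurability of the protocol is needed. Do the same for agent 2, independently and rotated by $\pi$ about the origin. The initial distance always exceeds $1$.

For either agent and $0\le t\le3$, we have $|\theta(t)-\Theta|\le4\kappa$. The vector $\bm p(t)-\bm X-t\bm e(\Theta)$ has component $O(\kappa)$ across $\bm e(\Theta)$. Because the speed is constant, its component along $\bm e(\Theta)$ is only $O(\kappa^2)$. Conditioning on $\Theta$, we obtain for all $\bm w$ and $\vartheta$
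\begin{equation}\label{eq:ball}
\Pr\big(\|\bm p(t)-\bm w\|\le h,\ |\theta(t)-\vartheta|\le\alpha\big)\le C\alpha^2(h+\kappa^2)\qquad\text{if }\alpha\ge\max(h,\kappa).
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ supported in $[1,3]$ and equal to $1$ on $[3/2,5/2]$. Define measures $\mu_1,\mu_2$ on $\R^3$ by
\[
\int f\,d\mu_i=\mathbb E\int\chi(t)f(t,\bm p_i(t))\,dt .
\]
We write frequencies as $\zeta=(\zeta_0,\bm\xi)\in\R\times\R^2$, and $\hat\mu(\zeta)=\int e^{-\mathrm i\zeta\cdot z}\,d\mu(z)$.

\begin{lemma}\label{lem:shell}
For $\lambda\ge100$,
\[
\int_{\lambda\le\|\zeta\|\le2\lambda}|\hat\mu_1|\,|\hat\mu_2|\,d\zeta\le C\big(\lambda^{-1}+\kappa^2\lambda+\kappa^4\lambda^2\big).
\]
\end{lemma}
\begin{proof}
Put $\alpha=\max(\kappa,1/\lambda)$. The functions $\beta_k(\theta)=\max(0,1-|\theta/\alpha-k|)$, $k\in\Z$, sum to $1$. Consider agent $i$, and write $z(t)=(t,\bm p_i(t))$ and $g_k(t)=\chi(t)\beta_k(\theta_i(t))$. Then
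\[
\hat\mu_i=\sum_kf_k,\qquad f_k(\zeta)=\mathbb E\int g_k\,e^{-\mathrm i\zeta\cdot z}\,dt .
\]
Only the $O(1/\alpha)$ indices with $k\alpha\in I_i$ contribute, where $I_1=[-1/20,1/20]$ and $I_2=\pi+I_1$. Let $\nu_k$ be defined like $\mu_i$, with $\chi$ replaced by the indicator of $\{1\le t\le3,\ |\theta_i(t)-k\alpha|\le\alpha\}$. Then $\sum_k\nu_k(\R^3)\le6$.

Integration by parts in $t$ gives
\[
\big(\zeta_0+\bm\xi\cdot\bm e(k\alpha)\big)f_k
=\bm\xi\cdot\mathbb E\int g_k\big(\bm e(k\alpha)-\bm e(\theta_i)\big)e^{-\mathrm i\zeta\cdot z}\,dt
-\mathrm i\,\mathbb E\int\dot g_k\,e^{-\mathrm i\zeta\cdot z}\,dt .
\]
On the support of $g_k$ we have $\|\bm e(k\alpha)-\bm e(\theta_i)\|\le\alpha$ and $|\dot g_k|\le C+\kappa/\alpha\le C\lambda\alpha$. On the shell $\lambda\le\|\zeta\|\le2\lambda$ it follows that
\[
|f_k|\le CF_k\Big(1+\frac{|\zeta_0+\bm\xi\cdot\bm e(k\alpha)|}{\lambda\alpha}\Big)^{-1},
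\]
where $F_k$ is a sum of four terms $|\hat\sigma|$, each $\sigma$ being a signed measure with $|\sigma|\le\nu_k$.

Let $\psi$ be the uniform probability density on the ball of radius $1/(4\lambda)$ about the origin. Then $\hat\psi\ge1/2$ on the shell. By Plancherel's theorem and \eqref{eq:ball},
\[
\int_{\rm shell}|\hat\sigma|^2\le C\|\nu_k*\psi\|_2^2\le C\|\nu_k*\psi\|_\infty\,\nu_k(\R^3)
\le C\lambda^3\cdot\lambda^{-1}\alpha^2(\lambda^{-1}+\kappa^2)\,\nu_k(\R^3).
\]
Summing over $k$ gives
\begin{equation}\label{eq:F}
\int_{\rm shell}\sum_kF_k^2\le C\lambda\alpha^2(1+\lambda\kappa^2)\le C\big(\lambda^{-1}+\kappa^2\lambda+\kappa^4\lambda^2\big).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
|\hat\mu_i|^2\le CS_i\sum_kF_k^2,\qquad
S_i(\zeta)=\sum_{k\alpha\in I_i}\Big(1+\frac{|\zeta_0+\bm\xi\cdot\bm e(k\alpha)|}{\lambda\alpha}\Big)^{-2}\le\frac C\alpha .
\]
In view of \eqref{eq:F} for both agents, and Cauchy--Schwarz again, it suffices to show $S_1S_2\le C$ on the shell.

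If, for some $i$, $|\zeta_0+\bm\xi\cdot\bm e(\theta)|\ge\lambda/10$ throughout $I_i$, then $S_i\le C\alpha$ and the claim follows. Otherwise $|\zeta_0+\xi_1|\le\lambda/5$ and $|\zeta_0-\xi_1|\le\lambda/5$. Hence $|\zeta_0|,|\xi_1|\le\lambda/5$ and $|\xi_2|\ge0.9\lambda$. The derivative of $\bm\xi\cdot\bm e(\theta)$ then has modulus at least $\lambda/2$ on $I_1$ and on $I_2$. In each sum the numbers $\bm\xi\cdot\bm e(k\alpha)$ are thus $\lambda\alpha/2$-separated, so $S_1,S_2\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\phi$ be a smooth even probability density supported in the unit ball of $\R^3$. Define
\[
\mathcal I(h)=\iint h^{-3}\phi\Big(\frac{z-z'}h\Big)\,d\mu_1(z)\,d\mu_2(z')
=(2\pi)^{-3}\int\hat\phi(h\zeta)\,\hat\mu_1\overline{\hat\mu_2}\,d\zeta .
\]
Let $A\ge1$ and $\delta=A\kappa^2\le h\le1/8$. Then
\[
|\hat\phi(\delta\zeta)-\hat\phi(h\zeta)|\le C\min\big(h\|\zeta\|,\ 1,\ (\delta\|\zeta\|)^{-3}\big).
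\]
The frequencies $\|\zeta\|\le100$ contribute $O(h)$ to $\mathcal I(\delta)-\mathcal I(h)$. Applying Lemma~\ref{lem:shell} with $\lambda=100\cdot2^n$, $n\ge0$, we get
\[
|\mathcal I(\delta)-\mathcal I(h)|\le Ch+C\sum_\lambda\Big(\frac{\sqrt{h\lambda}}\lambda+\min\big(1,(\delta\lambda)^{-3}\big)(\kappa^2\lambda+\kappa^4\lambda^2)\Big)\le C\Big(\sqrt h+\frac1A\Big).
\]

Replacing each trajectory by the straight flight $\bm X+t\bm e(\Theta)$ changes $\mathcal I(h)$ by $O(\kappa h^{-4})$. For straight flight, both measures have density $1/\pi$ on the ball of radius $1/4$ about $(2,0,0)$. Hence, for an absolute $c_0>0$,
\[
\mathcal I(\delta)\ge c_0-C\big(\sqrt h+1/A+\kappa h^{-4}\big).
\]
Fix $h$ small, then $A$ large, and then $\kappa_0$ small. For $\kappa\le\kappa_0$ we have $\delta\le h$ and $\mathcal I(\delta)>0$.

So there are initial states of the two agents, and times $t,t'$, with $\|(t,\bm p_1(t))-(t',\bm p_2(t'))\|\le\delta$. Since the protocol is oblivious, the agents fly these same trajectories when they are started together. Then $\|\bm p_1(t)-\bm p_2(t)\|\le2A\kappa^2$, which is $2AR^3/r_c^2$ in the original units. If $R\le c\,r_c^{2/3}d_m^{1/3}$ with $c$ small enough, then $\kappa\le c\le\kappa_0$ and this distance is less than $d_m$.
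\end{proof}

\begin{remark}\label{rem:acc}
Theorem~\ref{thm:blind} uses rapid changes of speed, and slow ones are not enough. Suppose that $v(0)=v_0$ and $|\dot v|\le v_0\omega_{max}$. The along-track error above is then $O(\kappa)$, so the right side of \eqref{eq:ball} becomes $C\alpha^3$. On the support of $g_k$ the velocity is still within $O(\alpha)$ of $\bm e(k\alpha)$. Lemma~\ref{lem:shell} thus holds with the bound $C(\lambda^{-1}+\kappa^3\lambda^2)$, and the last proof goes through with $\delta=A\kappa^{3/2}$. Under this acceleration bound, an oblivious protocol needs $R\ge c\,r_c^{3/5}d_m^{2/5}$. Theorem~\ref{thm:const} is not affected.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}
For identical planar fixed-wing aircraft with a fixed speed ratio, the initial separation that suffices for two agents suffices for any number, up to a constant factor. The order $\sqrt{r_cd_m}$ can be attained by joint planning at constant speed, or by speed control without information about the other agents. It cannot be attained when both are absent.

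The constants obtained here are very large, and the transfer mode is slow. The results are therefore scaling laws in $r_c/d_m$, and practical constants remain to be found. We have also assumed exact clocks and navigation, a common starting time and no wind. Finally, we have not determined whether the exponents in Theorem~\ref{thm:lower}(ii) and Remark~\ref{rem:acc} are sharp.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:lines}}
\begin{proof}
Choose $h>0$ with $\sqrt{1+h^2}<1+\eta/4$. Let $\Gamma_1,\Gamma_2$ be the segments $[-h,h]\times\{\pm1\}$, and let $\Lambda_1,\Lambda_2$ be their lines. These segments meet every ray with $|\cos\theta|\le h|\sin\theta|$.

Consider a ray with $|\cos\theta|\ge h|\sin\theta|$. Its points with norm strictly between $\sqrt{1+h^2}$ and $1+\eta/4$ have first coordinate of modulus greater than $h$. At most one of them lies on $\Lambda_1\cup\Lambda_2$. Choose another one, and take a closed vertical segment centered there. If the segment is short, it satisfies (a) and misses $\Lambda_1\cup\Lambda_2$. Its line misses $\Gamma_1$, $\Gamma_2$ and the origin, and the segment meets all nearby rays.

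By compactness, finitely many such segments give (b). Group those that lie on the same vertical line into one set $\Gamma_a$. The finitely many distances in (c) are then all positive.
\end{proof}

\section{Proof of Lemma~\ref{lem:slots}}
\begin{proof}
Put $n=\lceil20r/T\rceil$, $t_j=T+L+jT$ and $T_a=t_n=O(r)$. Let $\bm Y_k(t)=t\bm u_k$ for $t\le t_0$. On $[t_0,t_n]$, let the speed and heading of $\bm Y_k$ change at constant rates to $1$ and $0$, turning through at most $\pi$. Then $\|\ddot{\bm Y}_k\|\le1/(4r)$. For waypoints $\bm U_0,\dots,\bm U_n$ in $Q=[0,L)^2$, set
\[
\bm Z_k(t)=\bm Y_k(t)+\bm U_0+\sum_{j=0}^{n-1}\Phi\Big(\frac{t-t_j}T\Big)(\bm U_{j+1}-\bm U_j).
\]
The added terms have velocity $O(\eps)$ and acceleration $O(1/(Br))$. So $\bm Z_k$ satisfies the input bounds and (a), with $\bm z_k=\bm U_0$.

We choose the waypoints one class at a time. Give $Q$ the uniform probability measure. Call $(\bm U,\bm U')\in Q^2$ \emph{$j$-bad} if the choice $\bm U_j=\bm U$, $\bm U_{j+1}=\bm U'$ gives $\dist(\bm Z_k-\bm Z_l,L\Z^2)<1$ somewhere on $[t_j,t_{j+1}]$, for some $l<k$. Relative speeds are at most $4$, so this distance is then less than $5$ at one of $O(T)$ sample times spaced $1$ apart. At a fixed time, $\bm Z_k-\bm Y_k$ is a convex combination of $\bm U$ and $\bm U'$. It lies in $Q$ and has density at most $4/L^2$. The $j$-bad pairs therefore have measure
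\[
O(KT/L^2)=O\big(1/(\eps^2L)\big)=O(1/B).
\]

For $j<n$, let $\mathcal G_j$ be the set of $\bm U$ for which $(\bm U,\bm U')$ is $j$-bad for less than half of all $\bm U'$. Let $\mathcal G_n=Q$. By Markov's inequality, each $\mathcal G_j$ has measure $1-O(1/B)>3/4$. Hence every $\bm U_j\in\mathcal G_j$ has a successor $\bm U_{j+1}\in\mathcal G_{j+1}$ such that the pair is not $j$-bad.

It remains to choose $\bm U_0\in\mathcal G_0$. Condition (c), with respect to the earlier classes, excludes measure at most $1/4$. The first part of (b) excludes, modulo $L\Z^2$, the $7P$-neighborhoods of at most $K$ segments of length at most $3L$. These have total measure $O(KP/L)=O(1/B)$. For large $B$ a valid choice remains.
\end{proof}

\section{Proof of Lemma~\ref{lem:window}}
\begin{proof}
Order the requests by time, and cut the list into clusters at every gap of length at least $S/J'$. Among $J'+1$ consecutive requests of one cluster, two would have equal type and be less than $S$ apart. So a cluster has at most $J'$ requests and spans less than $S$. Its requests therefore have distinct types.

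The values allowed by one request form closed intervals of length $P_*/4$, repeated with period $P_*$. In each cluster, choose such an interval inside $[-P',P']$ for the request of highest type. The next lower period is at most $P_*/5$, so this interval contains a whole allowed interval of the next request. Continuing downward, we find one value that is allowed by all requests of the cluster.

Let $f$ take this value on the time span of the cluster, extended by $\tau'$ on both sides. The gaps between these extended spans have length at least $S/J'-2\tau'\ge S/(2J')$. Interpolate across each gap with a rescaled copy of $\Phi$. At the two ends, connect to zero in the same way, over intervals of length $S/(2J')$. The stated bounds follow.
\end{proof}

\end{document}
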